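# Optimal Extendable Structure Learning for Bayesian Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that a structure has been learned over $N$ variables and a new variable $Y$ is then observed. Let $d$ be the maximum degree of the old graph and $m$ the true degree of $Y$. The known bound on the number of conditional independence tests needed to update the structure is $O(N2^d+K^m+md2^d)$, where $m\le K\le N$. We give an algorithm that recovers the P-map with $O(N+m^2\sum_{i\le m/2}\binom{d+1}{i})$ tests. For fixed $m$ this is $O(N+d^{\lfloor m/2\rfloor})$, which removes the exponential dependence on $d$ and halves the exponent $m$. We prove that this is optimal among deterministic algorithms for every fixed $m\ge1$. Randomization saves exactly a factor of order $\log d$ in the second term when $m\ge 4$ is even, and nothing when $m$ is odd. When $m$ is allowed to grow, the algorithm remains optimal up to a fixed polynomial in $d$.

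## 1 Introduction

A Bayesian network describes a joint distribution by a directed acyclic graph (DAG) and one conditional distribution per node. Constraint-based methods, of which PC (Spirtes et al., 2000) is the standard example, reconstruct the graph from conditional independence (CI) tests. Their cost is usually measured by the number of tests.

For learning from scratch, MARVEL uses $O(N^2+N\Delta^22^\Delta)$ tests, where $\Delta$ is the maximum in-degree (Mokhtarian et al., 2021). GAS uses $N^{O(s)}$ tests, where $s$ is the size of the largest undirected clique of the essential graph (Franquesa Monés et al., 2026). Both papers show that an exponential dependence on their parameter cannot be avoided.

Kalantari, Greiner and Ramazi (2025) asked how much can be saved when all variables but one have already been processed. Their main theorem states that their Extendable PC algorithm outputs a P-map, and they bound its cost by
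$$O(N2^d+K^m+md2^d).$$
Here $K$, with $m\le K\le N$, counts the candidate neighbors of $Y$ left by a first screening. Like the bounds above, this can be exponential in $d$ even when $Y$ has a single neighbor. We know of no better bound for the problem and of no earlier lower bound.

We determine the complexity of this problem. Write
$$\Phi=\sum_{i=0}^{\lfloor m/2\rfloor}\binom{d+1}{i}.$$
Theorem 1 gives a deterministic algorithm with $N+O(d+m^2\Phi)$ tests. Theorem 2 shows that, for fixed $m\geq 1$, the optimal number of tests is as follows.

| | $m$ odd | $m$ even |
|---|---|---|
| Deterministic | $\Theta(N+d^{(m-1)/2})$ | $\Theta(N+d^{m/2})$ |
| Randomized | $\Theta(N+d^{(m-1)/2})$ | $\Theta(N+d^{m/2}/\log d)$ |

It also gives the lower bound $\Omega(N+\Phi/d^6)$ uniformly in $m$. The lower bounds hold even if every CI statement about the old variables is supplied for free.

The proof splits the candidate neighbors of $Y$ into cliques of the old graph. Each clique has a hidden order, in which runs of neighbors alternate with runs of non-neighbors. A run of non-neighbors can be exposed by guessing either the first or the last run of neighbors, and one of these has at most $m/2$ nodes.

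Several ingredients come from earlier work. Testing small conditioning sets together with their complements is the idea of the dual PC algorithm (Giudice et al., 2022). The ordered partition of the old variables is that of Jaber et al. (2018). Starting from Markov blankets follows Margaritis & Thrun (1999) and Pellet & Elisseeff (2008), and updating them as variables are removed follows MARVEL. Nearly complete DAGs serve as hard instances in Mokhtarian et al. (2021), Zhang et al. (2024) and Franquesa Monés et al. (2026). Our contribution is the reduction of an arbitrary extension to a search for runs, together with matching bounds for that search.

## 2 Background

We write $\mathrm{Pa}(\cdot)$ and $\mathrm{An}(\cdot)$ for the parents and ancestors of a node or set. A node counts as its own ancestor and descendant. A set is *ancestral* if it contains its ancestors. The *moral graph* of a DAG joins two nodes if they are adjacent or have a common child. An inner node of a trail is a *collider* if both trail edges point into it.

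**Definition 1 (d-separation).** A trail is *active* given $Z$ if its colliders lie in $\mathrm{An}(Z)$ and its other inner nodes lie outside $Z$. For $u,v\notin Z$, we write $u\perp v\mid Z$ if no trail between them is active given $Z$.

A DAG is a *P-map* of a distribution if its d-separations are exactly the conditional independencies of the distribution. Every DAG is a P-map of some distribution (Koller & Friedman, 2009). All P-maps of a distribution have the same skeleton and are represented by one *essential graph*. A *CI test* asks whether $u\perp v\mid Z$ for two variables $u,v$. As in the works above, answers are exact.

**Lemma 1** (Lauritzen, 1996; Chickering, 1995; Verma & Pearl, 1990; Meek, 1995). *In any DAG:*

*(a) Suppose $\mathrm{Pa}(U)\setminus U\subseteq Z$, $x\notin Z$, and $Z\cup\{x\}$ contains no descendant of $U$. Then $u\perp x\mid Z\cup T$ for all $u\in U$ and $T\subseteq U\setminus\{u\}$.*

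*(b) If $Z$ separates $u$ from $v$ in the moral graph of an ancestral set containing $Z\cup\{u,v\}$, then $u\perp v\mid Z$.*

*(c) Reversing an edge $v\to z$ that is* covered, *meaning $\mathrm{Pa}(z)=\mathrm{Pa}(v)\cup\{v\}$, gives a DAG with the same d-separations.*

*(d) The essential graph is computable in polynomial time from the skeleton and one separating set for each non-adjacent pair.*

Now let $D$ be a P-map over $\bar{\mathcal X}=\mathcal X\cup\{Y\}$. The marginal distribution on $\mathcal X$ need not have a P-map. Its *marginal skeleton* $H$ joins two nodes of $\mathcal X$ if no subset of $\mathcal X$ separates them.

**Lemma 2** (Verma & Pearl, 1990; Richardson & Spirtes, 2002). *Nodes $u,v$ are adjacent in $H$ if and only if $D$ has a trail between them on which every inner node other than $Y$ is a collider and every collider is an ancestor of $u$ or $v$.*

The *partial ancestral graph* (PAG) of the marginal marks each end of each edge of $H$ with an arrowhead, a tail or a circle. We write $*$ for an arbitrary mark. The *buckets* are the connected components of the graph on $\mathcal X$ formed by the $\circ\!-\!\circ$ edges.

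**Lemma 3** (Zhang, 2008; Jaber et al., 2018, Lemma 5, Algorithm 2 and Proposition 4). *The PAG is computable in polynomial time, without tests, from $H$ and one separating set for each non-adjacent pair. For every P-map $D$:*

*(a) If the edge between $u$ and $v$ has an arrowhead at $v$, then $v\notin\mathrm{An}(u)$.*

*(b) If, in $H$, a node $z$ is adjacent to two non-adjacent nodes and is an ancestor of neither, then both edges have an arrowhead at $z$.*

*(c) If $a\,{*}\!\!\to b\circ\!-\!\circ\, c$, then $a\,{*}\!\!\to c$.*

*(d) The buckets can be ordered in polynomial time so that every edge between two buckets has an arrowhead in the later one.*

## 3 Extendable Learning

**Problem 1.** *The distribution of $\bar{\mathcal X}=\mathcal X\cup\{Y\}$ has a P-map $D$. Given the skeleton and separating sets found by PC on $\mathcal X$, find the essential graph of $D$.*

Let $P$ and $C$ be the sets of parents and children of $Y$. Put $N=|\mathcal X|$ and $m=|P|+|C|$, and let $d$ be the maximum degree of $H$. Throughout,
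$$n=d+1,\qquad k=\lfloor m/2\rfloor .$$
We first describe $H$ and check that it is what PC returns.

**Lemma 4.** *Let $u,v\in\mathcal X$ with $v\notin\mathrm{An}(u)$. They are adjacent in $H$ if and only if either $u\to v$, or $v\in C$ and $u\in P\cup C\cup\mathrm{Pa}(C\cap\mathrm{An}(v))$.*

*Proof.* Take a trail as in Lemma 2 that has an inner node. No proper descendant of $v$ is an ancestor of $u$ or $v$. So the node next to $v$ is not a collider, and must be $Y$. Two colliders are never consecutive, so the trail is $u-Y-v$ or $u\to w\leftarrow Y-v$.

If $v\to Y$, then $u$ or $w$, respectively, is a proper descendant of $v$, which is impossible. Hence $v\in C$. In the first case $u\in P\cup C$. In the second, $w$ is a child of $u$, so $w\in C\cap\mathrm{An}(v)$. Conversely, the stated conditions give an edge or one of these two trails. $\square$

In particular,
$$v\in\mathcal X\setminus C\quad\Longrightarrow\quad \mathrm{Pa}(v)=\{u: u\text{ is adjacent to }v\text{ in }H,\ v\notin\mathrm{An}(u)\}.\tag{1}$$

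**Proposition 1.** *The skeleton returned by PC on $\mathcal X$ is $H$.*

*Proof.* PC never deletes an edge of $H$, and before retaining an edge it tries all subsets of the remaining neighbors of each endpoint. So it suffices to separate each pair $u,v$ that is non-adjacent in $H$ by a set of $H$-neighbors of one of them.

Assume $v\notin\mathrm{An}(u)$. If $v\notin C$, use $\mathrm{Pa}(v)$. Otherwise $u\notin C$ by Lemma 4, and if $u\notin\mathrm{An}(v)$ we use $\mathrm{Pa}(u)$. In the remaining case put $C'=C\cap\mathrm{An}(v)$ and $Z=(P\cup C'\cup\mathrm{Pa}(C'))\setminus\{v,Y\}$. By Lemma 4, $Z$ consists of $H$-neighbors of $v$, so $u\notin Z$. In the moral graph of $\mathrm{An}(v)$, the set $Z$ cuts $\{v,Y\}$ off from all other nodes. Lemma 1(b) applies. $\square$

Order the buckets $V_1,\dots,V_\tau$ as in Lemma 3(d). Write $V_{<i}$ and $V_{\le i}$ for the corresponding unions.

**Lemma 5.** *For every P-map $D$ and every $i$:*

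*(a) The ancestors in $\mathcal X$ of $V_i$ lie in $V_{\le i}$.*

*(b) All nodes of $V_i$ have the same set $\Pi_i$ of $H$-neighbors in $V_{<i}$.*

*(c) If $x,x',z\in V_i$ are distinct, and $z$ is $H$-adjacent to $x$ and $x'$ and is an ancestor of neither, then $x$ and $x'$ are $H$-adjacent.*

*Proof.* If $a\to b$ or $a\to Y\to b$, then $a,b$ are $H$-adjacent. By Lemma 3(a,d), $b$ is not in an earlier bucket than $a$. This gives (a). Part (b) follows from Lemma 3(c,d).

For (c), by Lemma 3(b) it suffices to show that no edge inside a bucket has an arrowhead. Suppose $a\,{*}\!\!\to b$ were such an edge. Follow a path of $\circ\!-\!\circ$ edges from $b$ to $a$. Repeated use of Lemma 3(c) puts an arrowhead on its last edge, a contradiction. $\square$

Define
$$B_i=V_{\le i}\cap\big(P\cup C\cup\mathrm{Pa}(C\cap V_{\le i})\big),\qquad Q_i=B_i\cap V_i .$$
Thus $B_\tau$ is the Markov blanket of $Y$. By Lemma 5(a), each node of $Q_i$ is a neighbor of $Y$ or a parent of a node of $C\cap V_i$.

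**Lemma 6.** *If $V_i$ does not meet $C$, then $Q_i\subseteq P$ and $B_{i-1}=B_i\setminus V_i$. If $V_i$ meets $C$, then $P\subseteq V_{\le i}$ and $Q_i$ is a clique of $H$.*

*Proof.* Everything but the clique property follows from the definitions and Lemma 5(a). Let $c$ be the last node of $C\cap V_i$ in a topological order. Then $c$ is not an ancestor of any $x\in Q_i\setminus\{c\}$.

We claim that each such $x$ is $H$-adjacent to $c$. For $x\in P\cup C$ this is Lemma 4. Otherwise $x\to w$ for some $w\in C\cap V_i$. If $w\in\mathrm{An}(c)$, Lemma 4 applies again. If not, $w$ is $H$-adjacent to $x$ and $c$ and is an ancestor of neither, so Lemma 5(c) proves the claim. Lemma 5(c) with $z=c$ now shows that $Q_i$ is a clique. $\square$

The next lemma selects a convenient P-map for the analysis. The algorithm does not need to know it.

**Lemma 7.** *There are a P-map $D$ and a linear order $\prec$ on $\mathcal X$ such that:*

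- *proper ancestors come earlier;*
- *the buckets appear in order;*
- *each $V_i$ that meets $C$ begins with $P\cap V_i$, followed by the rest of $Q_i$.*

*Proof.* Start with any P-map and treat each $V_i$ that meets $C$ in turn. We reverse only covered edges inside $V_i\setminus C$. This changes none of $P$, $C$, the sets $B_j$, or the parent sets in other buckets. By (1) and Lemma 5, every $v\in V_i\setminus C$ always satisfies $\mathrm{Pa}(v)\setminus V_i=\Pi_i$.

*Moving $Q_i$ to the front.* By Lemma 5(c), the neighbors in $V_i$ that precede a node of $V_i$ topologically form a clique. So $H[V_i]$ is chordal. We maintain a set $W$ with $Q_i\subseteq W\subseteq V_i$ such that no node of $W$ has a parent in $V_i\setminus W$. Initially $W=V_i$.

Suppose $W\ne Q_i$. A chordal graph is complete or has two non-adjacent nodes whose neighborhoods are cliques (Dirac, 1961). As $Q_i$ is a clique, some $v\in W\setminus Q_i$ has a clique as its neighborhood in $H[W]$. If $v$ has children in $W$, let $z$ be the topologically first. Neither $v$ nor $z$ lies in $C$, because $v\notin Q_i$. The edge $v\to z$ is covered:

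- A parent $x\in W$ of $v$ is $H$-adjacent to $z$, so $x\to z$ by (1).
- A parent $x\in W\setminus\{v\}$ of $z$ is $H$-adjacent to $v$ by Lemma 5(c). If $v\in\mathrm{An}(x)$, then Lemma 4 and $v\notin Q_i$ give $v\to x$, contrary to the choice of $z$. So $x\to v$ by (1).

Reverse this edge, and repeat until $v$ has no child in $W$. Then remove $v$ from $W$. At the end no node of $Q_i$ has a parent in $V_i\setminus Q_i$, so $V_{<i}\cup Q_i\cup\{Y\}$ is ancestral.

*Moving the parents to the front.* The set $Z=V_i\cap\mathrm{An}(Y)$ now lies in $Q_i\setminus C$. By (1) it induces a complete DAG, and the parents outside $Z$ of each of its nodes are exactly $\Pi_i$. Edges between consecutive nodes of $Z$ are therefore covered, and we can sort $Z$ so that $P\cap V_i$ comes first.

After all buckets have been treated, each set in the chains
$$V_{<i}\subseteq V_{<i}\cup(P\cap V_i)\subseteq V_{<i}\cup Q_i\subseteq V_{\le i}$$
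for the treated buckets contains its ancestors in $\mathcal X$, as does every $V_{\le j}$. Ordering the successive differences topologically gives $\prec$. $\square$

Fix such $D$ and $\prec$, and let $E(v)$ be the set of $H$-neighbors of $v$ that precede it. Then $\mathrm{Pa}(v)=E(v)$ for $v\notin C$, and $\mathrm{Pa}(v)\subseteq E(v)\cup\{Y\}$ for $v\in C$. If $V_i$ meets $C$, then
$$E(v)=\Pi_i\cup\{x\in Q_i:x\prec v\}\qquad(v\in Q_i).\tag{2}$$

List $Q_i$ in the order $\prec$ and cut it into maximal *runs*
$$A_0,\ U_1,\ A_1,\ \dots,\ U_r,\ A_r ,$$
where the $A_j$ consist of neighbors of $Y$ and the $U_j$ of non-neighbors. Only $A_0$ may be empty, since every non-neighbor in $Q_i$ has a child in $C\cap V_i$. Also $P\cap V_i\subseteq A_0$. Let $L_j$ be the union of the runs before $U_j$.

**Lemma 8.** *Let $u\in Q_i$ and $T\subseteq Q_i\setminus\{u\}$. Then $Y\perp u\mid\Pi_i\cup T$ if and only if, for some $j$,*
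$$u\in U_j\quad\text{and}\quad L_j\subseteq T\subseteq L_j\cup U_j .$$

*Proof.* Neighbors of $Y$ are never separated from it. So let $u\in U_j$, in which case $V_i$ meets $C$. By (2), $\mathrm{Pa}(U_j)\setminus U_j=\Pi_i\cup L_j$. This set and $P$ both precede $U_j$, so neither it nor $\{Y\}$ contains a descendant of $U_j$. Lemma 1(a) gives sufficiency.

For necessity, let $c_l\in C$ be the first node of $A_l$, for $l\ge1$. By Lemma 4, whenever $u'\in U_l$ precedes $x\in C\cap Q_i$, it has a child in $C\cap\mathrm{An}(x)$. For $x=c_l$ this child can only be $c_l$, so $u'\to c_l$. There are three ways for the condition on $T$ to fail.

1. $T$ contains a node $x$ after $U_j$. Then $u$ has a child $w\in C\cap\mathrm{An}(x)$. We have just seen this for $x\in C$, and otherwise $u\to c_j\to x$ by (2). The trail $Y\to w\leftarrow u$ is active.
2. $T$ omits a neighbor $a\in L_j$ of $Y$. The trail $Y-a\to u$ is active.
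3. $T$ contains all neighbors of $Y$ in $L_j$ but omits some $u'\in U_l$ with $l<j$. The trail $Y\to c_l\leftarrow u'\to u$ is active. $\square$

### 3.1 Constraint-based approach

Algorithm 1 finds the runs. Its input $S$ is a union of consecutive runs that begins and ends with an $A$-run, and $L$ is the part of $Q_i$ before $S$. For $u\in S$ and $T\subseteq S\setminus\{u\}$, the *probe* $(u,T)$ is the test $Y\perp u\mid\Pi_i\cup L\cup T$. It *succeeds* if the answer is independence.

---

**Algorithm 1: Split$(S,L)$**

1. For $t=0,1,\dots,\lfloor(|S|-1)/2\rfloor$, for each $u\in S$, for each $T\subseteq S\setminus\{u\}$ of size $t$: make the probes $(u,T)$ and $(u,S\setminus(T\cup\{u\}))$. Stop at the first success.
2. If no probe succeeded, return $S$ as a single $A$-run.
3. Let $(u,T)$ be the successful probe. Let $U$ consist of $u$ and all $v\in S\setminus\{u\}$ for which $(u,T\,\triangle\,\{v\})$ succeeds. Put $F=T\setminus U$.
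4. Record $\Pi_i\cup L\cup F$ as a separating set for $Y$ and each node of $U$.
5. Return Split$(F,L)$, then $U$, then Split$(S\setminus(F\cup U),\,L\cup F\cup U)$.

---

**Proposition 2.** *Split$(Q_i,\emptyset)$ returns the runs of $Q_i$ with valid separating sets. If $|Q_i|\le n$, each execution of line 1 uses at most $(3m+2)\Phi$ tests.*

*Proof.* Line 1 eventually tries every probe, so by Lemma 8 it fails only when $S$ has no $U$-run. If $(u,T)$ succeeds with $u\in U_j$, the same lemma shows that line 3 finds $U=U_j$ and $F=L_j\setminus L$. Correctness follows by induction.

We claim that line 1 stops, at the latest, after trying $m+1$ nodes $u$ at level $t=k$. If $S$ has no $U$-run, then $|S|\le m$ and the claim is clear. If $S$ has a $U$-run and an end run with fewer than $k$ nodes, then the shorter end run, or its complement in $S\setminus\{u\}$, gives a success below level $k$.

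Otherwise both end runs have at least $k$ nodes. Since $m\le2k+1$, two possibilities remain:

- There is one $U$-run, and some end run has exactly $k$ nodes.
- There are two $U$-runs, and both end runs have exactly $k$ nodes.

In both cases *every* non-neighbor $u\in S$ has a successful probe at level $k$. Any $m+1$ nodes include a non-neighbor, so the claim holds.

With $q=|S|$, the cost is therefore at most
$$2\sum_{t<k}(t+1)\binom q{t+1}+2(m+1)\binom{q-1}{k}\le(3m+2)\Phi.\qquad\square$$

Algorithm 2 processes the buckets from last to first. Each time it deletes an edge, it stores the separating set.

---

**Algorithm 2: Extension by runs**

**Input:** $H$, its separating sets, and the new variable $Y$.
**Output:** The essential graph over $\bar{\mathcal X}$.

**Step 1.** Compute the ordered buckets. Start from $H$ and join $Y$ to every node. For each $v\in\mathcal X$, let $Z_v$ be the set of nodes at distance one or two from $v$ in $H$, and delete $Y-v$ if $Y\perp v\mid Z_v$. Let $B$ be the set of remaining neighbors of $Y$. If $|B|>d^2+1$, go to Step 5.

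For $i=\tau,\dots,1$, put $Q=B\cap V_i$ and $R=B\setminus V_i$, and set $B\leftarrow R$. If $Q$ is a nonempty clique of $H$, perform Steps 2–4.

- **Step 2.** Run Split$(Q,\emptyset)$. Delete the edges between $Y$ and the $U$-runs.
- **Step 3.** For each run $A_j$, each $c\in A_j$ and each $T\subseteq A_j\setminus\{c\}$, let $E$ be the union of $\Pi_i$, $T$ and the runs before $A_j$. For each $z\in E$, delete $c-z$ if $c\perp z\mid(E\setminus\{z\})\cup\{Y\}$.
- **Step 4.** For each $z\in R$ and each $T\subseteq A_0$, if $Y\perp z\mid(R\setminus\{z\})\cup T$, delete $Y-z$ and remove $z$ from $B$. The set $R$ stays fixed.

**Step 5.** Orient the remaining graph by Lemma 1(d).

---

**Table 1:** Upper bounds on the total number of tests in each step, with $\mu=\min(m,n)$.

| Step | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| CI tests | $N$ | $2m(3m+2)\Phi+md$ | $md\,2^{\mu-1}$ | $mn\,2^{\mu}$ |

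**Theorem 1.** *Algorithm 2 solves Problem 1, without knowing $m$, using*
$$N+O\Big(d+m^2\sum_{i=0}^{\lfloor m/2\rfloor}\binom{d+1}{i}\Big)$$
*CI tests. If $m>d^2+1$, it uses only $N$ tests. Every conditioning set has at most $d^2$ variables, and the running time is polynomial in $N$ per test.*

*Proof.* An edge is deleted only when a separating set is known, so no edge of $D$ is lost. By Lemma 1(d), correctness follows once we show that all other edges are deleted.

*Step 1 finds $B_\tau$.* A node $v\in B_\tau$ is adjacent to $Y$ or shares with it a child that lies in $Z_v$. So its test shows dependence. If $v\notin B_\tau$, all neighbors of $v$ in the moral graph lie in $Z_v$, and Lemma 1(b) gives independence.

If $C\ne\emptyset$, Lemma 4 shows that any child of $Y$ is $H$-adjacent to the rest of $P\cup C$. Moreover, every node of $B_\tau$ is in $C$ or $H$-adjacent to a node of $C$. Hence
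$$C\neq\emptyset\quad\Longrightarrow\quad m\le n\ \text{ and }\ |B_\tau|\le\min(mn,\ d^2+1).\tag{3}$$
So the early exit occurs only when $C=\emptyset$. In that case $B=P$ and, by (1), the skeleton is already correct. The exit always occurs when $m>d^2+1$. From now on assume it does not occur.

*Round $i$ starts with $B=B_i$.* Assume this for $i$. A node $z\in B_{i-1}$ is adjacent to $Y$ or shares with it a child in $B_{i-1}\subseteq R$. So Step 4 does not remove it. If $V_i$ does not meet $C$, then $R=B_{i-1}$ and we are done.

Otherwise Steps 2–4 are performed, by Lemma 6. Take $T=P\cap V_i\subseteq A_0$. The set $V_{<i}\cup T\cup\{Y\}$ is ancestral, and the neighbors of $Y$ in its moral graph are $B_{i-1}\cup T$. By Lemma 1(b), Step 4 removes every $z\in R\setminus B_{i-1}$.

*False edges at $Y$ are deleted.* A non-neighbor of $Y$ that stays in $B$ until its own bucket is reached lies in a $U$-run. That bucket meets $C$, so Step 2 deletes the edge.

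*False edges within $\mathcal X$ are deleted.* Let $z\prec c$ be adjacent in $H$ but not in $D$. Then $c\in C$ by (1), so $c$ belongs to a run $A_j$ treated in Step 3. Choosing $T=\{x\in A_j:x\prec c\}$ gives $E=E(c)$ by (2). The conditioning set contains $\mathrm{Pa}(c)$, and $E(c)\cup\{Y\}$ contains no descendant of $c$. By Lemma 1(a), the edge is deleted.

*Number of tests.* If $m=0$, only Step 1 makes tests, so let $m\ge1$. Over all buckets there are at most $m$ nonempty $A$-runs and at most $m$ $U$-runs. Each call of Split on a nonempty set identifies one run, and line 3 costs at most $d$ tests. Proposition 2 gives the entry for Step 2 in Table 1.

A treated run $A$ has at most $\mu$ nodes, and it costs at most $|A|2^{\mu-1}d$ tests in Step 3. Summing gives the third entry.

For Step 4, let $m_i\in[1,\mu]$ be the number of neighbors of $Y$ in a treated $Q_i$. Since $2^x/x$ is nondecreasing on the positive integers, the cost is at most
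$$|B_\tau|\sum_i2^{m_i}\le|B_\tau|\,(m/\mu)\,2^\mu.$$
If $m\le n$, then $\mu=m$ and $|B_\tau|\le mn$. If $m>n$, then $\mu=n$ and, by (3), $|B_\tau|=m\le n^2$. Either way the cost is at most $mn2^\mu$.

For $m=1$, Steps 2–4 cost $O(n)$ tests. For $2\le m\le n$,
$$\Phi\ge\frac nm\sum_{i=1}^k\binom mi\ge\frac nm\,2^{m-2}.$$
For $m>n$ we have $\Phi\ge2^{n-1}$. Thus $mn2^\mu=O(m^2\Phi)$ whenever $m\ge2$, which proves the stated bound.

Finally, conditioning sets have size at most $d^2$ in Step 1, at most $d$ in Steps 2 and 3, and at most $|B_\tau|-1\le d^2$ in Step 4. All other operations take polynomial time per test. $\square$

For $d\ge1$, this bound never exceeds a constant multiple of the bound of Kalantari et al. Indeed $m^2\Phi\le m^22^{d+1}$, which is $O(md2^d)$ if $m\le d+1$ and is $O(m^m)=O(K^m)$ otherwise.

**Remark.** We did not rely on the correctness of Extendable PC, because as printed it can retain a false edge. Take the DAG with
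$$z\to w\to v\to x,\qquad z\to s_1\to x,\qquad z\to s_2\to x,\qquad w\leftarrow Y\to x .$$
The false edges of $H$ are $w-x$ and $z-x$. Step 4 of that algorithm deletes $w-x$ using two conditioning variables besides $Y$, whereas $z-x$ needs three. By then $z$, $x$ and $Y$ have no common neighbor, so its line 24 skips the pair.

### 3.2 Randomized approach

Suppose that a fixed even bound $m=2k\ge4$ on the degree of $Y$ is given. After each probe in line 1 of Split, make one additional random probe. Choose $u\in S$ uniformly. Then choose $T$ uniformly from one of three families, each used with probability $1/3$:

- the $(k-1)$-subsets of $S\setminus\{u\}$;
- their complements in $S\setminus\{u\}$;
- all subsets of $S\setminus\{u\}$.

Skip the probe if the chosen family is empty. Line 3 works with any successful probe, so the output is always correct.

**Proposition 3.** *For fixed even $m\ge4$ and $d\ge2$, the modified algorithm uses $O(N+d^{m/2}/\log d)$ tests in expectation.*

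*Proof.* Outside line 1 of Split the cost is $O(N)$, and that line is executed $O(1)$ times. Consider one execution, with $n$ large. Its deterministic probes finish within $O(n^{k-1})$ tests if $S$ has no $U$-run, if $|S|\le\sqrt n$, or if an end run has at most $k-2$ nodes. Assume none of these holds. Then at most two neighbors of $Y$ in $S$ lie outside the end runs, so there are at most three $U$-runs.

Put $\lambda=\frac14\log_2n$. Suppose that an end run has $k-1$ nodes and the $U$-run beside it has at least $\lambda$ nodes. Then each random probe succeeds with probability $\Omega(\lambda/n^k)$, through one of the first two families.

Suppose instead that this never happens. With two $U$-runs at least one end run has $k-1$ nodes, and with three both do. So all $U$-runs but one have fewer than $\lambda$ nodes, and the remaining one misses at most $2\lambda+m$ nodes of $S$. A probe from the third family then succeeds with probability $\Omega(2^{-2\lambda-m})=\Omega(n^{-1/2})$.

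In both cases the expected cost is $O(n^k/\log n)$. $\square$

## 4 Optimality Results

Consider the instances of Problem 1 with $N$ old variables, old degrees at most $d$, and at most $m$ neighbors of $Y$. Let $\mathrm{Det}(N,d,m)$ be the least worst-case number of tests of a deterministic algorithm. Let $\mathrm{Rand}(N,d,m)$ be the same for randomized algorithms that are correct with probability at least $2/3$ on each instance. The algorithms may know $N$, $d$, $m$ and all CI statements within $\mathcal X$.

**Theorem 2.** *Let $2\le d<N$ and $m\ge1$.*

*(a) With constants depending only on $m$,*
$$\mathrm{Det}=\Theta\big(N+d^{\lfloor m/2\rfloor}\big),\qquad 
\mathrm{Rand}=\begin{cases}\Theta\big(N+d^{(m-1)/2}\big)&m\text{ odd},\\ \Theta\big(N+d^{m/2}/\log d\big)&m\text{ even}.\end{cases}$$

*(b) With absolute constants, $\mathrm{Rand}=\Omega(N+\Phi/d^6)$ and $\mathrm{Det}=O(N+d^4\Phi)$.*

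The lower bounds use the following instances. Fix a set $Q$ of $n$ old variables and leave the others isolated. Fix a set of positions $J\subsetneq\{1,\dots,n\}$ with $n\in J$ and $|J|\le m$. For an ordering $x_1,\dots,x_n$ of $Q$, take all edges $x_a\to x_b$ with $a<b$, and the edges $Y\to x_a$ for $a\in J$.

These instances have the same CI statements within $\mathcal X$ and the same PC output. The only informative tests are the probes $Y\perp u\mid T$ with $u\in Q$ and $T\subseteq Q\setminus\{u\}$, since isolated conditioning variables have no effect. The set $Q$ is a bucket and its ordering satisfies Lemma 7, so Lemma 8 determines which probes succeed.

Choose the ordering uniformly at random, and consider a $U$-run with $w$ nodes, $a$ nodes before it and $b$ nodes after it. A fixed probe $(u,T)$ succeeds on this run with probability
$$\frac wn\binom{a+b}{a}^{-1}.\tag{4}$$
Indeed, $u$ must fall in the run, and then $T$ prescribes which $a$ of the other $a+b$ nodes come before it.

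**Lemma 9.** *If $n\ge3$ and every fixed probe succeeds with probability at most $p$, then $\mathrm{Rand}\ge1/(3p)$.*

*Proof.* We use the averaging argument of Yao (1977). Fix the coins of an algorithm that makes at most $q$ tests, and follow the execution in which every probe fails. The true execution differs from it with probability at most $qp$. Its output has the right neighbor set for $Y$ with probability at most $1/\binom n{|J|}\le1/3$. Averaging over the coins gives $2/3\le qp+1/3$. $\square$

*Proof of Theorem 2.* The upper bounds follow from Theorem 1 and Proposition 3, stopping the randomized algorithm at three times the bound on its expected cost. The lower bound $\Omega(\Phi/d^6)$ is proved in Appendix A. We prove the other lower bounds here.

*The term $N$.* Suppose an algorithm makes fewer than $N/3$ tests. On the empty graph, some pair $(Y,v)$ is tested with probability less than $1/3$. So with probability greater than $1/3$, the algorithm outputs the empty graph without testing that pair. It then behaves identically, and errs, on the graph whose only edge is $Y\to v$.

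This settles (a) for $m\le2$ and for bounded $d$. From now on $m\ge3$ is fixed and $n$ is large.

*Odd $m=2k+1$.* Take runs of sizes $k,w_1,1,w_2,k$, where $w_1+w_2=n-m$ and $|w_1-w_2|\le1$. For both $U$-runs, (4) is $O(n^{-k})$. Lemma 9 gives $\mathrm{Det}\ge\mathrm{Rand}=\Omega(n^k)$.

*Even $m=2k$, randomized.* Put $w=\lceil4(k+1)\ln n\rceil$ and take runs of sizes
$$k-1,\quad w,\quad 1,\quad n-m-2w,\quad 1,\quad w,\quad k-1 .$$
For $U_1$ and $U_3$, (4) equals $\frac wn\binom{n-w}{k-1}^{-1}=O(n^{-k}\log n)$. For $U_2$ it is at most $2^{-w}\le n^{-k}$. Lemma 9 gives $\mathrm{Rand}=\Omega(n^k/\log n)$.

*Even $m=2k$, deterministic.* Suppose an algorithm makes at most $q\le\frac n{16}\binom{n-w}{k-1}$ tests. Consider its first $q$ tests, and its output if any, when all probes fail. Draw a random instance with the run sizes just used. We want three properties.

1. At most $w/4$ of these probes succeed on $U_1$ or $U_3$. The expected number is at most $w/8$, so this holds with probability at least $1/2$.
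2. Each of these probes $(u,T)$ has $|T\cap U_1|-|T\cap U_3|<3w/4$. To bound the probability, pair the positions of $U_1$ with those of $U_3$ and condition on the unordered pairs of nodes. The difference is then a sum of $w$ independent symmetric variables in $[-1,1]$. By Hoeffding's inequality, the property fails with probability at most $q\exp(-9w/32)\le1/n$.
3. The output does not give the correct neighbor set of $Y$. This fails with probability at most $1/n$.

Some instance has all three properties. For each probe $(u,T)$ that succeeds on $U_1$ or $U_3$, move $u$ into $U_2$. This gives a new instance with the same neighbors of $Y$ and with outer runs $U_1'\subseteq U_1$ and $U_3'\subseteq U_3$.

By Lemma 8, a probe succeeding on $U_1'$ or $U_3'$ would have succeeded on $U_1$ or $U_3$, so its node would have been moved. A probe succeeding on the new middle run has $U_1'\subseteq T$ and $T\cap U_3'=\emptyset$. At most $w/4$ nodes were moved, so this contradicts property 2. All the probes therefore fail on the new instance, and the algorithm does not solve it. Hence $\mathrm{Det}=\Omega(n^k)$. $\square$

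## 5 Conclusion

Adding a variable of fixed degree $m\geq 1$ to a learned structure of degree $d$ takes $\Theta(N+d^{\lfloor m/2\rfloor})$ CI tests deterministically. Randomization saves only a logarithmic factor, and only for even $m$. One deterministic algorithm attains the optimal rate for every fixed $m$, and is optimal up to a fixed polynomial in $d$ for all $m$.

These results concern exact tests between two variables, and we report no experiments. The conditioning sets can have size $d^2$, which may exceed those of Extendable PC and may matter with finite samples. We also assume that the extended distribution has a P-map. Adding variables one by one in an arbitrary order can violate this assumption at intermediate stages, and that setting is not covered here.

## A Appendix

We prove $\mathrm{Rand}=\Omega(\Phi/d^6)$, which completes Theorem 2(b). We may assume $m\le n-1$, because at $m=n-1$ we already have $\Phi\ge2^{n-2}$, while always $\Phi\le2^n$. Then $k<n/2$ and $\Phi\le n\binom nk$.

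*Choosing the end runs.* For an integer $1\le h<k$, put $\gamma_h=\sqrt{(n-h)/h}>1$. Call $h$ *feasible* if
$$h+\lfloor\log_{\gamma_h}n\rfloor+2\le k.$$
For $i\ge h$ we have $\binom n{i+1}\le\gamma_h^2\binom ni$. So an infeasible $h$ satisfies
$$\binom nk\le\gamma_h^{2(\log_{\gamma_h}n+1)}\binom nh\le n^3\binom nh .$$
If no $h$ is feasible, then $\binom nk\le n^4$, and the bound $\mathrm{Rand}\ge N/3$ suffices. Otherwise let $h$ be the largest feasible value. Then $h+1<k$ is infeasible, so
$$\binom nk\le n^4\binom nh.\tag{5}$$

*The instance.* Write $\gamma=\gamma_h$. Among the positions
$$1,\dots,h,\qquad h+\lceil\gamma^j\rceil\ \ (j=0,1,2,\dots),\qquad\lceil n/2\rceil,$$
keep those that are at most $\lceil n/2\rceil$. Let $J$ consist of these and their mirror images under $i\mapsto n+1-i$. Then $n\in J$, and feasibility gives $|J|\le2k\le m<n$.

By symmetry it suffices to consider a $U$-run in the left half, with parameters $a,w,b$ as in (4). We have $a=h+\lceil\gamma^j\rceil$ for some $j$, and we take the largest such $j$. The run ends before position $h+\lceil\gamma^{j+1}\rceil$, so $a+w\le h+\gamma(a-h)$. Therefore
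$$a\ge h,\qquad b\ge a,\qquad b\ge n-h-\gamma(a-h).\tag{6}$$

*The success probability.* Let $\eta$ be the binary entropy function and put $f(a,b)=(a+b)\,\eta\big(a/(a+b)\big)$. The function $f$ is concave and nondecreasing in each argument. For integers $a,b$ it satisfies
$$\frac{2^{f(a,b)}}{a+b+1}\le\binom{a+b}a\le2^{f(a,b)} .$$
Put $x=\gamma h=\sqrt{h(n-h)}$. The inequality $\eta(\theta)\le2\sqrt{\theta(1-\theta)}$ (Lin, 1991) gives
$$f(h,n-h)\le2x=f(x,x).$$

If $a\ge x$, then (6) and monotonicity give $f(a,b)\ge f(x,x)\ge f(h,n-h)$. If $a<x$, the point $(a,\,n-h-\gamma(a-h))$ lies on the segment from $(h,n-h)$ to $(x,x)$. Concavity, monotonicity and (6) again give $f(a,b)\ge f(h,n-h)$.

Since $a+b+1\le n$, every $U$-run has $\binom{a+b}a\ge\frac1n\binom nh$. The factors $w/n$ in (4) sum to at most one, so each probe succeeds with probability at most $n/\binom nh$. Lemma 9 and (5) now give
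$$\mathrm{Rand}\ge\frac1{3n}\binom nh\ge\frac{\Phi}{3n^6}.\qquad\square$$
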